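# Linear Repair of Almost Every Real MDS Code of Constant Rate Downloads a Constant Fraction of the File, at Every Symbol Extension

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study interference alignment for *i)* a real maximum-distance separable (MDS) code with random coefficients and *ii)* a constant multiple-access compound wiretap channel with random gains. Linear schemes may combine arbitrarily many stripes or channel uses. We prove that for almost every real $(n,k)$ code of rate at least $R$, the linear repair of any node downloads at least a fraction $c(R)>0$ of the whole file. The constant does not depend on the node size or on the symbol extension. At a fixed rate, the overhead is therefore $\Theta(k)$, while the cut-set bound is $O(1)$. The proof constructs asymptotically good codes whose symbols are complex matrices weighted by rank. For fixed numbers $L\ge2$ of users and $M\ge2$ of antennas, we also determine the order of the secure degrees of freedom (S-DoF) of beamforming without artificial noise, with full rank at the legitimate receiver. With $K-1$ eavesdroppers it is almost surely $\Theta(K^{-1/((L-1)(M^2-1))})$.

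## I. INTRODUCTION

Asymptotic interference alignment (IA) has two ingredients [2]. The transmitters code over a long block, called a symbol extension, and the channel changes within the block. The extended channel matrices are then diagonal with generic entries, so they have many nearly invariant subspaces in common.

The same ingredients give efficient repair in distributed storage. Reading the whole file repairs a node of an $(n,k)$ MDS code at $k$ times the node size, whereas the cut-set bound [3] is only $\frac{n-1}{n-k}$ times the node size. Codes with random *diagonal* coding matrices approach this bound [4], [5].

Papailiopoulos and Dimakis [1] showed that repair, and beamforming for a multiple-access compound wiretap channel, are two forms of one rank minimization. A code can be designed, but a channel is given, so their mapping raises the question of what happens for an unstructured instance. They showed that random real codes with $k=2$ are optimal. They also remarked, without proof, that a channel with continuously distributed entries maps to an optimal code for general parameters. Since the extension length is a free design choice, the weakest form of this remark is that *some* sequence of extensions approaches the cut-set bound.

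Without extension, such questions are handled by counting variables and equations [6]–[8]; see also [9] for a storage converse without extension. This method breaks down for an extended instance $\mathbf A\otimes\mathbf I_t$, whose equations are far from generic. Example 2 below shows that extension really does overcome the count. The converses we know that allow extension treat three users [10], one beam per user [11], or diagonal channels, with a gap that shrinks as the diversity grows [12].

**Our contributions**: We show that the remark fails by the largest possible order. At any fixed rate, linear repair of almost every real code has overhead $\Omega(k)$, uniformly in the node size and the extension (Theorem 1). Reading the whole file is thus optimal up to a constant factor. The main step is a family of codes that keep a linear minimum distance when their symbols are replaced by matrices of any size (Theorem 2). For a fixed number of parities or users and a fixed node size, we find the exact order of the gain that extension does provide (Theorem 3). We also give an explicit S-DoF bound that is uniform in the number of antennas (Theorem 4).

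Several tools come from other areas. We pass from one special code to almost all codes by norm minimization [13]. We turn dimensions into traces by the scaling method of [14], [15]. Our short code adapts Trevisan's extractor [16], which is built on [17]. It was suggested by the security of that extractor against quantum side information [18] and by the duality between extraction and compression [19]; here the stripes play the part of the side information. Our long code is a Tanner code [20], [21], twisted by unitary expanders as in [22], [23].

## II. REPAIR WITH SYMBOL EXTENSION

In this section we state the repair problem for all linear schemes over any number of stripes.

Let $r=n-k\ge1$, and let each node hold $\ell$ real symbols per stripe. Systematic node $u$ stores $\mathbf f_u$, and parity node $p$ stores $\sum_u(\mathbf A_u^{(p)})^T\mathbf f_u$. Write $\mathbf A$ for the array of the $\ell\times\ell$ blocks $\mathbf A_u^{(p)}$. Let
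$$\mathbf B=[\mathbf B_1\ \cdots\ \mathbf B_n],\qquad \mathbf B_j\in\mathbb R^{r\ell\times\ell},$$
be a parity-check matrix of the code. "Almost every code" refers to Lebesgue measure on $\mathbf A$, or equivalently on $\mathbf B$. Almost every code is MDS.

Suppose that node $i$ fails and $t$ stripes are repaired together. A linear scheme expresses the lost contents as a sum of linear functions of the other nodes. Such an identity is a combination of parity checks (see [24], [25]). The scheme is therefore described by a matrix $\mathbf S\in\mathbb R^{\ell t\times r\ell t}$ with $\mathbf S(\mathbf B_i\otimes\mathbf I_t)$ invertible, and node $j$ has to send $\operatorname{rank}\mathbf S(\mathbf B_j\otimes\mathbf I_t)$ symbols. The optimal overhead is
$$\delta_i^*(\mathbf A)\triangleq\inf_{t\ge1}\ \min_{\mathbf S:\ \det \mathbf S(\mathbf B_i\otimes\mathbf I_t)\ne0}\ \frac1{\ell t}\sum_{j\ne i}\operatorname{rank}\mathbf S(\mathbf B_j\otimes\mathbf I_t).\tag{1}$$
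For an MDS code, $1\le\delta_i^*\le k$. The schemes of [1], in which each parity sends $\ell t/r$ symbols, are those with block diagonal $\mathbf S$. Definition (1) also allows unequal downloads and any set of helpers.

## III. THE CONSTANT COMPOUND WIRETAP CHANNEL

In this section we state the corresponding beamforming problem.

There are $L\ge2$ users, one legitimate receiver and $K-1\ge1$ eavesdroppers, all with $M$ antennas. The real $M\times M$ matrices $\mathbf H^{(l)}$ and $\mathbf H_{ev}^{(l)}$ connect user $l$ to the receiver and to eavesdropper $v$. They do not change with time. Over $t$ channel uses, with $L\mid Mt$, user $l$ beamforms with $\mathbf V^{(l)}\in\mathbb R^{Mt\times Mt/L}$. As in problem $\mathcal V$ of [1], we require
$$\operatorname{rank}\big[(\mathbf H^{(1)}\otimes\mathbf I_t)\mathbf V^{(1)}\ \cdots\ (\mathbf H^{(L)}\otimes\mathbf I_t)\mathbf V^{(L)}\big]=Mt.\tag{2}$$
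The optimal normalized S-DoF is
$$\eta^*(\mathbf H)\triangleq\sup_{t,\mathbf V}\Big(1-\frac1{Mt}\max_v\operatorname{rank}\big[(\mathbf H_{ev}^{(1)}\otimes\mathbf I_t)\mathbf V^{(1)}\ \cdots\ (\mathbf H_{ev}^{(L)}\otimes\mathbf I_t)\mathbf V^{(L)}\big]\Big),\tag{3}$$
where $\mathbf V$ satisfies (2). This is the beamforming quantity of [1]. It is not the information-theoretic S-DoF, for which structured inputs and cooperative jamming are available [26].

The mapping of [1] sets $\mathbf A=\mathbf H$, $r=L$, $k=K$ and $\ell=M$, and uses the beamformers as repair matrices. It gives
$$\delta_1^*(\mathbf H)\le1+(K-1)(1-\eta^*(\mathbf H)).\tag{4}$$
Also $\eta^*\le\frac{L-1}L$ whenever the channel matrices are invertible.

## IV. ESTABLISHING THE BOUNDS

We first treat constant rates and then a fixed number of parities or users. The proofs are in the Appendix.

### A. Constant Rate

*Theorem 1:* For every $R\in(0,1)$ there is $c=c(R)>0$ with the following property. For all $n>k\ge Rn$ and $\ell\ge1$, almost every real $(n,k)$ code with node size $\ell$ satisfies
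$$\delta_i^*(\mathbf A)\ge ck\qquad\text{for every node }i.$$

Our constant is very small, and we have not tried to optimize it. The content of the theorem is the order of growth and its uniformity in $\ell$ and $t$.

*Corollary 1:* For every $a>0$ there is $c'>0$ such that, whenever $K\ge aL$, for every $M$, almost every channel has $\eta^*(\mathbf H)\le1-c'$.

In contrast, time-varying channels reach $1-1/L$ for every $K$ [1, Example 1].

*Corollary 2:* Fix $n,k,\ell$ as in Theorem 1, and fix $t_0$. There are $p_0$ and $C$ such that the following holds over every finite field $\mathbb F_q$ of characteristic at least $p_0$. For all but a fraction $C/q$ of the matrices $\mathbf A$, every $\mathbb F_q$-linear repair scheme on at most $t_0$ stripes has overhead at least $ck$.

### B. Good Codes for Matrix Symbols

The matrices $\mathbf S(\mathbf B_j\otimes\mathbf I_t)$ in (1) form a dual codeword whose symbols are matrices. We need a notion of minimum distance for such words. All spaces in this subsection are complex and finite dimensional.

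Let $\mathcal C\subseteq(\mathbb C^\ell)^n$ be a subspace. A *matrix codeword* of $\mathcal C$ is a tuple $Z=(Z_1,\dots,Z_n)$, with $Z_j\in U\otimes\mathbb C^\ell\otimes W$, whose contraction with any functional on $U$ and any functional on $W$ lies in $\mathcal C$. The spaces $U$ and $W$ are arbitrary. We view $Z_j$ as a matrix with column space in $U$ and row space in $\mathbb C^\ell\otimes W$.

The *weight* of $Z$ is $\sum_j\operatorname{rank}Z_j$. A *cover* of $Z$ is a pair of subspaces $U_0\subseteq U$, $W_0\subseteq W$ such that every $Z_j$ vanishes in $(U/U_0)\otimes\mathbb C^\ell\otimes(W/W_0)$. Its *size* is $\dim U_0+\ell\dim W_0$. For $\ell=1$, the least size of a cover is the noncommutative rank of the tuple [27].

*Theorem 2:* For every $R\in(0,1)$ there are $\gamma>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\ell\ge1$, there is a subspace $\mathcal C\subseteq(\mathbb C^\ell)^n$ of dimension at least $(1-R)n\ell$ such that every matrix codeword of weight $w$ has a cover of size at most $w/(\gamma n)$.

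For $U=W=\mathbb C$, this says that $\mathcal C$ has Hamming distance at least $\gamma n$. The general statement is much stronger.

*Example 1*: Let $\mathcal C$ be the Reed–Solomon code of polynomials of degree at most $2t-2$, evaluated at distinct points $x_1,\dots,x_n$. The rank one matrices $Z_j=(x_j^{a+b})_{0\le a,b<t}$ form a matrix codeword of weight $n$. Any $t$ of them sum to an invertible matrix, so every cover has size at least $t$. At a constant rate, the ratio of weight to cover size is bounded, although the Hamming distance is optimal.

We prove Theorem 2 from three lemmas. Let $\tau:\operatorname{End}(\mathbb C^\ell\otimes W)\to\operatorname{End}(W)$ be the partial trace over $\mathbb C^\ell$, divided by $\ell$. The factor $\mathbb C^\ell$ always has its standard inner product. Projections are orthogonal, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_1$ is the trace norm, and $\mathbb E$ is a uniform average.

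*Lemma 1:* Let $E_1,\dots,E_N$ be subspaces of $\mathbb C^\ell\otimes W$, and let $\kappa>0$.

(a) Suppose that $\mathbb E_j\dim(E_j\cap(\mathbb C^\ell\otimes W'))\le\kappa\ell\dim W'$ for all $W'\subseteq W$. For each $\kappa'>\kappa$, there is an inner product on $W$ for which the projections $P_j$ onto $E_j$ satisfy $\mathbb E_j\tau(P_j)\preceq\kappa'I$.

(b) Without that hypothesis, there are a subspace $W_0$ with $\ell\dim W_0\le\frac2\kappa\mathbb E_j\dim E_j$ and an inner product on $W/W_0$ for which the projections $P_j$ onto the images of the $E_j$ in $\mathbb C^\ell\otimes(W/W_0)$ satisfy $\mathbb E_j\tau(P_j)\preceq\kappa I$.

The next lemma gives a short code with nearly linear distance for matrix symbols.

*Lemma 2:* As $\Delta\to\infty$ through powers of two, there are subspaces $\mathcal C_0\subseteq\mathbb C^\Delta$ of codimension $o(\Delta)$ and numbers $\kappa=\Delta^{-o(1)}$ with the following property. Every matrix codeword of $\mathcal C_0$ of weight $w$ has a cover $(U_0,W_0)$ with $\dim U_0,\ \dim W_0\le2w/(\kappa\Delta)$.

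We join copies of $\mathcal C_0$ by an expander that mixes both the nodes and the coordinates inside a node. A pair $\sigma=(\pi_\sigma,G_\sigma)$, consisting of a permutation of $[N_0]$ and an $\ell\times\ell$ unitary matrix, acts on functions $f:[N_0]\to\operatorname{End}(\mathbb C^\ell\otimes W)$ by
$$(\sigma f)(u)=(G_\sigma^*\otimes I)\,f(\pi_\sigma u)\,(G_\sigma\otimes I).$$
This action is unitary for $\langle f,g\rangle=\sum_u\operatorname{tr}f(u)^*g(u)$. It fixes the range of the orthogonal projection $J$ that sends $f$ to the constant function $I_\ell\otimes\mathbb E_u\tau(f(u))$.

*Lemma 3:* For all $N_0,\ell,s\ge1$ there is a list $\Omega$ of $32^s$ pairs such that, for every inner product space $W$, the operator $\mathbb E_{\sigma\in\Omega}\,\sigma-J$ has operator norm at most $\lambda=(\sqrt3/2)^s$.

### C. A Fixed Number of Parities or Users

Extension is not useless for random instances. When the other parameters are fixed, we can determine its gain up to a constant factor.

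*Theorem 3:* (a) Let $r\ge2$, $D=(r-1)\ell^2$ and $q=\lceil(n-1)^{1/D}\rceil$. For almost every real code and every node $i$,
$$\frac{n-1}{Dq\ell^2}\le n-1-\delta_i^*(\mathbf A)\le q^{D-1}.$$

(b) Let $M\ge2$, $D=(L-1)(M^2-1)$ and $q=\lceil(K-1)^{1/D}\rceil$. For almost every channel,
$$\frac1{Dq(L-1)M^2}\le\eta^*(\mathbf H)\le\frac{q^{D-1}}{K-1}.$$
In particular, $\eta^*=\Theta(K^{-1/D})$ for fixed $L$ and $M$.

*Example 2*: Let $L=M=2$. Without extension, alignment at three eavesdroppers requires a common eigenvector of two generic matrices. The S-DoF is then zero for $K\ge4$. With extension it is positive for every $K$, and has order $K^{-1/3}$, although the channel never changes.

The upper bound in Theorem 3(b) is weak when $M$ is large. The next bound does not depend on $M$.

*Theorem 4:* For all $L\ge2$ and $\epsilon>0$ there is $K_0$ such that, for all $K\ge K_0$ and all $M$, almost every channel has
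$$\eta^*(\mathbf H)\le\frac{L-1}{2L-1}+\epsilon.$$

For two users this is $1/3+\epsilon$, against the outer bound $1/2$ of [1].

## V. CONCLUSIONS

Under linear schemes, a long block cannot replace the diagonal structure used by asymptotic IA. Almost every real MDS code of constant rate needs a constant fraction of the file to repair one node, however many stripes are combined. For fixed numbers of users and antennas, extension keeps the beamforming S-DoF positive, and we found the exact exponent of its decay.

Three questions remain open here: the best constant $c(R)$, the case of vanishing rate, and the case of a fixed finite field with unboundedly many stripes. The last needs a new idea, because our proof uses inner products.

## APPENDIX

**Proof of Lemma 1**: (a) Identify $W$ with $\mathbb C^t$, and let the columns of $F_j$ be a basis of $E_j$. For $0\prec\Theta\preceq I$, put
$$\varphi(\Theta)=\mathbb E_j\log\det\big(F_j^*(I\otimes\Theta)F_j\big).$$
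We claim that $\varphi(\Theta)\ge\kappa\ell\log\det\Theta-C$ for a constant $C$.

Fix an ordered orthonormal basis $w_1,\dots,w_t$ of $W$, and write $F_j$ in the basis $e_a\otimes w_s$. Choose a row basis of $F_j$ greedily, going from $s=t$ down to $s=1$. The number of chosen rows with $s\le y$ equals $\dim(E_j\cap(\mathbb C^\ell\otimes\operatorname{span}(w_1,\dots,w_y)))$. Its average $c_y$ over $j$ is at most $\kappa\ell y$.

The minors on the chosen rows stay bounded away from zero for all bases near $(w_s)$. Suppose that $\Theta$ has such an eigenbasis, with eigenvalues $\mu_1\le\dots\le\mu_t$, and put $\mu_{t+1}=1$. Keeping one term of each Cauchy–Binet expansion and summing by parts gives
$$\varphi(\Theta)+C\ge-\sum_{y=1}^tc_y\log\frac{\mu_{y+1}}{\mu_y}\ge-\kappa\ell\sum_{y=1}^ty\log\frac{\mu_{y+1}}{\mu_y}=\kappa\ell\log\det\Theta.$$
Finitely many of these neighborhoods cover the unitary group, which proves the claim.

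It follows that $\varphi(\Theta)-\kappa'\ell\log\det\Theta$ tends to infinity as $\det\Theta\to0$. Hence it has a minimizer $\Theta$ in $0\prec\Theta\preceq I$. For any $X\succeq0$, the direction $-\Theta^{1/2}X\Theta^{1/2}$ is feasible. Differentiating in this direction gives
$$\kappa'\ell\operatorname{tr}X-\mathbb E_j\operatorname{tr}\big((I\otimes X)P_j\big)\ge0,$$
where $P_j$ projects onto $(I\otimes\Theta^{1/2})E_j$. This is the assertion for the inner product defined by $\Theta$.

(b) Choose $W_0$ to maximize $\mathbb E_j\dim(E_j\cap(\mathbb C^\ell\otimes W_0))-\frac\kappa2\ell\dim W_0$. Comparison with the zero space gives the dimension bound. Comparison with the spaces containing $W_0$ shows that the images of the $E_j$ satisfy the hypothesis of (a) with $\kappa/2$. $\square$

**Proof of Lemma 2**: *The code.* Write $\Delta=2^h$ with $h$ large, and set
$$d=4\lceil\log_2h\rceil,\quad m=\binom d2,\quad b=h-m,\quad\theta=\frac1{16m^2},$$
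$$Q=\lceil2\sqrt b/\theta\rceil,\qquad\kappa=\theta^2\,2^{-2m(Q+1)}.$$
Then $Q\le h$ and $\log(1/\kappa)=O(\sqrt h\log^6h)$, so $\kappa=\Delta^{-o(1)}$.

Choose $\psi:[Q]^2\to\mathbb F_2^b$ such that $|\mathbb E(-1)^{\chi\cdot\psi}|\le\theta$ for every nonzero $\chi\in\mathbb F_2^b$. By Hoeffding's inequality, a random map fails with probability at most $2^{b+1}e^{-Q^2\theta^2/2}<1$.

Index the coordinates by $\Gamma=\mathbb F_2^m\times\mathbb F_2^b$, and number the pairs in $[d]$ by $i\in[m]$. For a *seed* $z\in[Q]^d$ and the $i$th pair $a<a'$, put
$$v_i(z)=(e_i,\psi(z_a,z_{a'}))\in\Gamma.$$
These $m$ vectors generate a subgroup $\Gamma_z$ of order $2^m$. Let $\mathcal C_0$ consist of the vectors that sum to zero on every coset of every $\Gamma_z$. Its codimension is at most $Q^d2^{-m}\Delta=o(\Delta)$.

*Claim.* Let $(E_x)_{x\in\Gamma}$ be subspaces of an inner product space whose projections satisfy $\mathbb E_xP_x\preceq\kappa I$. Put $\omega=\sum_x\dim E_x$. Then
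$$\mathbb E_z\sum_{Y\in\Gamma/\Gamma_z}\dim\sum_{x\in Y}E_x\ge\frac9{16}\,\omega.\tag{5}$$

We prove this by separating the subspaces in a coset, one bit of the index at a time.

*Separating one bit.* Fix $i$, and fix the seed outside the $i$th pair. Another pair shares at most one element with the $i$th pair. So, as the two free entries of the seed vary, each $v_{i'}(z)$ with $i'\ne i$ takes at most $Q$ values. Let $\Lambda$ be the subgroup generated by all these values. It does not depend on the free entries, its order is at most $2^{mQ}$, and its elements have $i$th coordinate zero. Put
$$T_x=\mathbb E_{g\in\Lambda}P_{x+g},\qquad f(x)=T_x^{1/2}.$$
Note that $\sum_x\|f(x)\|^2=\omega$.

Now choose the free entries, and write $v=v_i(z)$. For $x$ with $x_i=0$, let $\Pi^i_x$ project onto the positive eigenspace of $T_x-T_{x+v}$, and put $\Pi^i_{x+v}=I-\Pi^i_x$. These projections are constant on cosets of $\Lambda$.

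The Powers–Størmer inequality [28] states that $\|T^{1/2}-T'^{1/2}\|^2\le\|T-T'\|_1$ for $T,T'\succeq0$. It gives
$$\operatorname{tr}T_x(I-\Pi^i_x)+\operatorname{tr}T_{x+v}\Pi^i_x=\tfrac12\big(\operatorname{tr}T_x+\operatorname{tr}T_{x+v}-\|T_x-T_{x+v}\|_1\big)\le\operatorname{tr}f(x)f(x+v).$$
Summing, and using the invariance under $\Lambda$, we get
$$\sum_x\|(I-\Pi^i_x)P_x\|^2=\sum_x\operatorname{tr}T_x(I-\Pi^i_x)\le\frac12\sum_x\operatorname{tr}f(x)f(x+v).\tag{6}$$

Average (6) over the free entries, and expand $f$ in characters of $\Gamma$. The characters that are nontrivial on $\mathbb F_2^b$ contribute at most $\theta\omega$ to the last sum. The other characters contribute at most
$$\sum_x\mathbb E_{y\in0\times\mathbb F_2^b}\operatorname{tr}f(x)f(x+y)\le2^m\sum_x\mathbb E_{x'\in\Gamma}\operatorname{tr}f(x)f(x'),\tag{7}$$
where we used that all terms are nonnegative.

To bound (7), let $O_x$ be the block row $|\Lambda|^{-1/2}[P_{x+g}]_{g\in\Lambda}$. Since $O_xO_x^*=T_x$, the polar decomposition gives
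$$\operatorname{tr}f(x)f(x')\le\|f(x)f(x')\|_1=\|O_x^*O_{x'}\|_1\le\frac1{|\Lambda|}\sum_{g,g'\in\Lambda}\|P_{x+g}P_{x'+g'}\|_1.$$
By Cauchy–Schwarz and the hypothesis,
$$\mathbb E_{x'}\|P_xP_{x'}\|_1\le\big(\dim E_x\cdot\mathbb E_{x'}\operatorname{tr}P_xP_{x'}\big)^{1/2}\le\sqrt\kappa\,\dim E_x.$$
Thus (7) is at most $2^m|\Lambda|\sqrt\kappa\,\omega\le\theta\omega$. We conclude that
$$\mathbb E_z\sum_x\|(I-\Pi^i_x)P_x\|^2\le\theta\omega\qquad\text{for every }i.\tag{8}$$

*Separating all bits.* Fix $z$ and a coset $Y$ of $\Gamma_z$. The first $m$ coordinates identify $Y$ with $\mathbb F_2^m$. On $Y$, the projection $\Pi^i_x$ depends only on $x_i$, and its two values sum to $I$. Hence the products $\Pi_x=\Pi_x^m\cdots\Pi_x^1$ satisfy $\sum_{x\in Y}\Pi_x^*\Pi_x=I$. If $P_Y$ projects onto $\sum_{x\in Y}E_x$, then
$$\dim\sum_{x\in Y}E_x=\sum_{x\in Y}\|\Pi_xP_Y\|^2\ge\sum_{x\in Y}\|\Pi_xP_x\|^2.$$
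Telescoping gives $\|(I-\Pi_x)P_x\|\le\sum_i\|(I-\Pi^i_x)P_x\|$. By (8) and Minkowski's inequality,
$$\Big(\mathbb E_z\sum_x\|\Pi_xP_x\|^2\Big)^{1/2}\ge\sqrt\omega-m\sqrt{\theta\omega}=\tfrac34\sqrt\omega.$$
This proves (5).

*The cover.* Let $Z$ be a matrix codeword of weight $w$. Apply Lemma 1(b), with $\ell=1$, to its column spaces and to its row spaces. This gives $U_0$ and $W_0$ of the required dimensions. Let $Z'$ be the image of $Z$ in $(U/U_0)\otimes(W/W_0)$, and let $w'$ be its weight. The column and row spaces of $Z'$ lie in the images of those of $Z$. So both families satisfy the hypothesis of the claim, with $\omega=w'$.

Take full-rank factorizations $Z'_x=C_xD_x$. The check on a coset $Y$ says that the block row $[C_x]_{x\in Y}$ times the block column $[D_x]_{x\in Y}$ is zero. By Sylvester's inequality, the ranks of these two block matrices sum to at most $\sum_{x\in Y}\operatorname{rank}Z'_x$. Sum over $Y$, average over $z$, and apply (5) twice. This gives $\frac98w'\le w'$, so $Z'=0$. $\square$

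**Proof of Lemma 3**: We use two published results.

First, $4$-regular bipartite Ramanujan multigraphs exist in all sizes [29]. Hence there are four permutations of $[N_0]$ whose average has norm at most $\sqrt3/2$ on functions of mean zero.

Second, there are six rotations whose average has norm at most $2\sqrt5/6$ in every nontrivial irreducible representation of $SO(3)$ [30]. Lift them to $SU(2)$, take their images in its irreducible representation of dimension $\ell$, and add two copies of the identity. Conjugation on $\ell\times\ell$ matrices is a unitary representation of $SO(3)$. By Schur's lemma, its only invariants are the scalars. The average of the eight conjugations therefore has norm at most $(2\sqrt5+2)/8<\sqrt3/2$ on traceless matrices.

The average over all $32$ pairs is the tensor product of these two averages with the identity on $\operatorname{End}(W)$. This proves the case $s=1$. For general $s$, take all $s$-fold compositions. $\square$

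**Proof of Theorem 2**: *The code.* Put $\Delta=32^{2s}$ and $\lambda=(\sqrt3/2)^s$, and take $\mathcal C_0$ and $\kappa$ from Lemma 2. Since $\kappa=\Delta^{-o(1)}$, we can fix $s$, depending only on $R$, so that
$$\operatorname{codim}\mathcal C_0\le R\Delta/6,\qquad\lambda\le\kappa/160.$$
For $n\ge n_0=2\Delta/R$, let $N_0=\lfloor n/\Delta\rfloor$ and $N=N_0\Delta$. Then $N\ge(1-R/2)n$. Take $\Omega$ from Lemma 3.

Set $n-N$ of the symbols to zero. Index the others by $j=(u,\sigma_1,\sigma_2)\in[N_0]\times\Omega^2$, and let $\sigma_0$ denote the identity pair. For $i\in\{0,1,2\}$ and $v\in[N_0]$, the *check* $(i,v)$ involves the $\Delta$ symbols $x_j\in\mathbb C^\ell$ with $\pi_{\sigma_i}u=v$, in a fixed order. It requires that
$$(G_{\sigma_i}x_j)_j\in\mathcal C_0\otimes\mathbb C^\ell.$$
Let $\mathcal C$ be the solution space of all checks. Its dimension is at least $(1-R/2)N\ell\ge(1-R)n\ell$.

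*Halving the weight.* Let $Z$ be a matrix codeword of weight $w$. We find $U_0$ and $W_0$ with
$$\dim U_0+\ell\dim W_0\le\frac{8w}{\lambda\kappa N}\tag{9}$$
such that the image $Z'$ of $Z$ in $(U/U_0)\otimes\mathbb C^\ell\otimes(W/W_0)$ has weight $w'\le w/2$.

Apply Lemma 2 at each check, with $\mathbb C^\ell\otimes W$ as its second space. This gives local covers $U_{iv}\subseteq U$ and $V_{iv}\subseteq\mathbb C^\ell\otimes W$. Each symbol lies in three checks, so
$$\sum_{i,v}\dim U_{iv}\le\frac{6w}{\kappa\Delta},\qquad\sum_{i,v}\dim V_{iv}\le\frac{6w}{\kappa\Delta}.\tag{10}$$
Apply Lemma 1(b), with parameter $\lambda$, to the $3N_0$ spaces $U_{iv}$ (taking $\ell=1$) and to the $3N_0$ spaces $V_{iv}$. We obtain $U_0$ and $W_0$ satisfying (9), together with inner products on the quotients. Let $a_i(v)$ and $b_i(v)$ project onto the images of $U_{iv}$ and $V_{iv}$. Then
$$\sum_i\mathbb E_va_i(v)\preceq3\lambda I,\qquad\sum_iJb_i\preceq3\lambda I.\tag{11}$$

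Fix $j=(u,\sigma_1,\sigma_2)$, and put $\alpha_i=a_i(\pi_{\sigma_i}u)$ and $\beta_i=(\sigma_ib_i)(u)$. Suppose that $Z'_j$ has rank $\rho>0$, column space $X$ and row space $Y$. For each $i$, the matrix $Z'_j$ vanishes when we divide out the ranges of $\alpha_i$ and $\beta_i$. Hence
$$\rho\le\dim(X\cap\operatorname{im}\alpha_i)+\dim(Y\cap\operatorname{im}\beta_i).$$
So in at least one of $X$ and $Y$, the three intersections have total dimension $e\ge3\rho/2$. Their projections $p_i$ have ranges in a common space of dimension $\rho$, which gives
$$\sum_{i\ne i'}\operatorname{tr}p_ip_{i'}=\operatorname{tr}\Big(\sum_ip_i\Big)^2-e\ge\frac{e^2}\rho-e\ge\frac34\rho.$$
Enlarging the projections can only increase these traces. Therefore, for every $j$,$$\frac34\operatorname{rank}Z'_j\le\sum_{i\ne i'}\big(\operatorname{tr}\alpha_i\alpha_{i'}+\operatorname{tr}\beta_i\beta_{i'}\big).\tag{12}$$

Now sum over $j$. The indices $\sigma_1$ and $\sigma_2$ range independently, so Lemma 3 and (11) give
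$$\sum_j\sum_{i\ne i'}\operatorname{tr}\beta_i\beta_{i'}\le\Delta\sum_{i\ne i'}\big(\langle b_i,Jb_{i'}\rangle+\lambda\|b_i\|\|b_{i'}\|\big)\le5\lambda\Delta\sum_i\|b_i\|^2.$$
Here $\|b_i\|^2=\sum_v\operatorname{tr}b_i(v)$. By (10), the right side is at most $30\lambda w/\kappa$. The same bound holds for the $\alpha_i$, by Lemma 3 applied to the functions $I_\ell\otimes a_i$. Thus (12) gives $w'\le80\lambda w/\kappa\le w/2$.

*Iteration.* The image $Z'$ is again a matrix codeword. Repeat the step until the weight is zero, and pull the subspaces back to $U$ and $W$. By (9), the resulting cover has size at most $16w/(\lambda\kappa N)$. Since $N\ge n/2$, we may take $\gamma=\lambda\kappa/32$. $\square$

**Proof of Theorem 1**: Take $\gamma$, $n_0$ and $\mathcal C$ from Theorem 2, and first assume $n\ge n_0$. Since $r\le(1-R)n$, there is a complex $r\ell\times n\ell$ matrix $\mathbf B^0$ whose rows are independent vectors of $\mathcal C$.

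Fix $i$ and $t$. Call a complex matrix $\mathbf B$ *bad* if there is a complex $\mathbf S$ with $\det\mathbf S(\mathbf B_i\otimes\mathbf I_t)\ne0$ and
$$\sum_{j=1}^n\operatorname{rank}\mathbf S(\mathbf B_j\otimes\mathbf I_t)<\gamma n\ell t.\tag{13}$$
By Chevalley's theorem, the bad set is constructible. It therefore either lies in a proper subvariety or is dense in the Euclidean topology. Suppose it is dense, and choose bad matrices converging to $\mathbf B^0$.

For each of them, let $(g,g')\in SL_{\ell t}\times SL_t$ act on its witness by $\mathbf S\mapsto g\mathbf S(\mathbf I_{r\ell}\otimes g')$. This action preserves the determinant above and every rank in (13). So the orbit closure excludes zero, and all of its points satisfy (13). Replace $\mathbf S$ by a point of minimum norm in the orbit closure, and rescale it to norm one. Differentiating the norm in traceless Hermitian directions gives
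$$\mathbf S\mathbf S^*=\frac1{\ell t}\mathbf I_{\ell t},\qquad\operatorname{Tr}_{\mathbb C^{r\ell}}(\mathbf S^*\mathbf S)=\frac1t\mathbf I_t.\tag{14}$$

A subsequence of the normalized witnesses converges to some $\mathbf S^0$. The limit satisfies (14). Rank cannot increase in a limit, so it also satisfies (13) with $\mathbf B^0$.

The matrices $Z_j=\mathbf S^0(\mathbf B_j^0\otimes\mathbf I_t)$ form a matrix codeword of $\mathcal C$, with $\dim U=\ell t$ and $\dim W=t$. By (13) and Theorem 2, it has a cover $(U_0,W_0)$ of size less than $\ell t$. The rows of $\mathbf B^0$ are independent, so the tensor $\mathbf S^0\in U\otimes\mathbb C^{r\ell}\otimes W$ also vanishes when we divide out $U_0$ and $W_0$.

Let $P$ and $P'$ be the projections onto $U_0$ and $W_0$, each acting on its own tensor factor. They commute, and $(I-P)(I-P')\mathbf S^0=0$. By (14),
$$1=\|\mathbf S^0\|^2\le\|P\mathbf S^0\|^2+\|P'\mathbf S^0\|^2=\frac{\dim U_0}{\ell t}+\frac{\dim W_0}t<1,$$
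a contradiction.

Each bad set thus lies in a proper subvariety, whose real points have measure zero. There are countably many pairs $(i,t)$. The term $j=i$ in (13) equals $\ell t$, so almost every code has $\delta_i^*+1\ge\gamma n$ for all $i$. Since $\delta_i^*\ge1$, this gives $\delta_i^*\ge\gamma k/2$. For $n<n_0$ we have $\delta_i^*\ge k/n_0$. Take $c=\min(\gamma/2,1/n_0)$. $\square$

**Proof of Corollary 1**: Apply Theorem 1 with $R=a/(1+a)$. If $K\ge2/c$, then (4) gives $1-\eta^*\ge(cK-1)/(K-1)\ge c/2$. Otherwise $1-\eta^*\ge1/L\ge ac/2$. $\square$

**Proof of Corollary 2**: Consider the complex matrices $\mathbf A$ that admit a scheme of overhead less than $ck$ with $t\le t_0$. This set is constructible over $\mathbb Q$. By the proof of Theorem 1, it is not Zariski dense. Hence a nonzero integer polynomial $g$ vanishes on it.

The statement that $g$ vanishes on all such $\mathbf A$ is a first-order sentence. By the Lefschetz principle, it holds over $\overline{\mathbb F}_p$ for all large $p$. For large $p$ the polynomial also remains nonzero, so it vanishes on at most a fraction $(\deg g)/q$ of the matrices over $\mathbb F_q$. $\square$

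**Proof of Theorem 3**: Let $N,D\ge1$ and $q=\lceil N^{1/D}\rceil$. A *pencil* is a square matrix $\Phi(p)$ whose entries are affine functions of $p\in\mathbb R^D$. We first prove two facts about almost every tuple $p_0,\dots,p_N\in\mathbb R^D$.

*i) If $\Phi$ has size $s$ and $\Phi(p_0)$ is invertible, then $\sum_{j=1}^N\operatorname{corank}\Phi(p_j)\le sq^{D-1}$.*

The nonzero polynomial $\det\Phi$ has degree at most $s$, and it vanishes at $p_j$ to order at least $\operatorname{corank}\Phi(p_j)$. For a given degree bound and given orders, a nonzero polynomial exists exactly when certain minors of a linear system vanish. If they vanish on a set of tuples of positive measure, they vanish for all tuples. We may then choose $N$ distinct points of $[q]^D$. On this grid, the multiplicities of a nonzero polynomial of degree at most $s$ sum to at most $sq^{D-1}$ [31]. There are countably many choices of degree and orders, so *i)* follows.

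*ii) There is a real pencil, of some size $s$, with $\Phi(p_0)$ invertible and $\operatorname{corank}\Phi(p_j)\ge s/(Dq)$ for all $j\ge1$.*

Put $e=Dq$. Since $(q+1)^D>N$, some nonzero real polynomial $f$ of degree at most $e$ vanishes at $p_1,\dots,p_N$. Almost every $p_0$ has $f(p_0)\ne0$.

We construct a pencil with $\Phi^e=fI$ by the generalized Clifford construction [32]. Each term of $f$ is a product of $e$ affine functions, allowing constants. The cyclic shift weighted by these functions has that term times $I$ as its $e$th power. Next suppose that $X^e=f_1I$ and $Y^e=f_2I$. Choose matrices with $C_1^e=C_2^e=I$ and $C_1C_2=\zeta C_2C_1$, where $\zeta$ is a primitive $e$th root of unity. The $\zeta$-binomial formula gives
$$(C_1\otimes X\otimes I+C_2\otimes I\otimes Y)^e=(f_1+f_2)I.$$
Induction gives a complex pencil, and replacing each complex coefficient by its real $2\times2$ matrix gives a real one. Now $\Phi(p_0)$ is invertible and $\Phi(p_j)^e=0$ for $j\ge1$, which proves *ii)*.

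(a) Multiply each $\mathbf B_j$ on the right so that its top $\ell\times\ell$ block is $\mathbf I$. This changes no rank in (1). The remaining entries form a point $p\in\mathbb R^D$, and we write $\mathbf B(p)$ for the normalized block. Let $p_0$ correspond to the failed node, and let $N=n-1$. Applying *i)* to the pencil $\mathbf S(\mathbf B(p)\otimes\mathbf I_t)$ gives the upper bound.

For the lower bound, take $\Phi$ from *ii)* and $t=\ell s$. Identify $\mathbb R^\ell\otimes\mathbb R^t$ with $\mathbb R^{\ell\times\ell}\otimes\mathbb R^s$. The top block of $(\mathbf B(p)\otimes\mathbf I_t)y$ is $y$ itself. Let $\ell^2s-s$ rows of $\mathbf S$ express the condition that this block has the form $\mathbf I_\ell\otimes x$. For such $y$, the whole vector is $\mathbf B(p)\otimes x$. Let the other $s$ rows be a linear map sending $\mathbf B(p)\otimes x$ to $\Phi(p)x$. Then $\mathbf S(\mathbf B(p)\otimes\mathbf I_t)$ has size $\ell^2s$ and the same corank as $\Phi(p)$, as required.

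(b) At each receiver, multiply all channel matrices on the left so that user 1 has channel $\mathbf I$. Then scale the matrix $G_l$ of each user $l\ge2$ so that $(G_l)_{11}=1$. These operations preserve the ranks in (2) and (3), and leave a point $p\in\mathbb R^D$. Let $p_0$ correspond to the legitimate receiver, and let $N=K-1$. The upper bound follows from *i)*.

For the lower bound, write the pencil from *ii)* as $\Phi(p)=\sum_{l\ge2}\Phi_l(G_l)$, with each $\Phi_l$ linear. Take $t=(L-1)Ms$, and identify $\mathbb R^M\otimes\mathbb R^t$ with $\bigoplus_{l=2}^L\mathbb R^{M\times M}\otimes\mathbb R^s$. Give user $l\ge2$ the subspace $\{\mathbf I_M\otimes x\}$ of summand $l$. Give user 1 the kernel of the linear map $\Psi$ to $\mathbb R^{(L-1)s}$ defined by
$$\Psi\big((G_l\otimes x_l)_{l\ge2}\big)=\Big(\sum_{l\ge2}\Phi_l(G_l)x_l,\ \big((G_l)_{11}x_l-(G_2)_{11}x_2\big)_{l\ge3}\Big).$$
At a normalized point $p$, the right side is a square linear system in $(x_l)$ with the same corank as $\Phi(p)$. It is invertible at $p_0$, so $\Psi$ is onto. The users' dimensions therefore sum to $Mt$, and the received space at $p$ has codimension $\operatorname{corank}\Phi(p)$. This codimension is zero at the legitimate receiver. At each eavesdropper it is at least a fraction $1/(Dq(L-1)M^2)$ of $Mt$.

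To equalize the users' dimensions, repeat the construction with each user in the role of user 1. Take direct sums of copies so that the $L$ pencils have the same size, and then take the direct sum of the $L$ schemes. $\square$

**Proof of Theorem 4**: Take $\Omega$ from Lemma 3 with $N_0=1$, $\ell=M$ and $\lambda^2L\le\epsilon$. Put $K_0=|\Omega|^L+1$, which does not depend on $M$. Consider a complex channel that includes one eavesdropper for each $(\sigma_1,\dots,\sigma_L)\in\Omega^L$, with channel matrices $G_{\sigma_l}^*$.

Suppose that the bound fails on a set of positive measure. Then, for some fixed $t$ and integer $\rho<(\frac L{2L-1}-\epsilon)Mt$, a set of channels of positive measure has beamformers satisfying (2) with all eavesdropper ranks at most $\rho$. By constructibility, the complex channels with such complex beamformers are dense. Choose a sequence of them converging to the special channel.

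For each member, let $E_l\subseteq\mathbb C^M\otimes W$ be the users' spaces, where $W=\mathbb C^t$. Condition (2) implies
$$\sum_l\dim(E_l\cap(\mathbb C^M\otimes W'))\le M\dim W'\qquad\text{for all }W'\subseteq W.$$
By Lemma 1(a), after a change of basis in $W$, the projections onto the $E_l$ satisfy $\sum_lJP_l\preceq(1+\epsilon)I$. This change preserves all ranks.

Pass to a subsequence on which the $P_l$ converge. In the limit, every operator $T=\sum_l\sigma_lP_l$ has trace $Mt$ and rank at most $\rho$. Hence $\operatorname{tr}T^2\ge(Mt)^2/\rho$. On the other hand, $\|P_l\|^2=Mt/L$ and $\|JP_l\|^2\ge Mt/L^2$. Averaging over the independent $\sigma_l$ gives
$$\mathbb E\operatorname{tr}T^2\le Mt+\Big\|\sum_lJP_l\Big\|^2-\sum_l\|JP_l\|^2+\lambda^2LMt\le\Big(2-\frac1L+2\epsilon\Big)Mt.$$
Therefore $\rho/(Mt)\ge(2-\frac1L+2\epsilon)^{-1}\ge\frac L{2L-1}-\epsilon$, a contradiction. $\square$

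### REFERENCES

[1] D. S. Papailiopoulos and A. G. Dimakis, "Distributed storage codes meet multiple-access wiretap channels," arXiv preprint, Oct. 2010.

[2] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inform. Theory*, 2008.

[3] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright, and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inform. Theory*, 2010.

[4] V. R. Cadambe, S. A. Jafar, and H. Maleki, "Distributed data storage with minimum storage regenerating codes - exact and functional repair are asymptotically equally efficient," arXiv:1004.4299.

[5] C. Suh and K. Ramchandran, "On the existence of optimal exact-repair MDS codes for distributed storage," arXiv:1004.4663.

[6] C. M. Yetis, T. Gou, S. A. Jafar, and A. H. Kayran, "On feasibility of interference alignment in MIMO interference networks," arXiv:0911.4507.

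[7] G. Bresler, D. Cartwright, and D. Tse, "Settling the feasibility of interference alignment for the MIMO interference channel: the symmetric square case," arXiv:1104.0888.

[8] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo, "On the degrees of freedom achievable through interference alignment in a MIMO interference channel," *IEEE Trans. Signal Process.*, 2012.

[9] N. B. Shah, K. V. Rashmi, P. V. Kumar, and K. Ramchandran, "Interference alignment in regenerating codes for distributed storage: Necessity and code constructions," arXiv:1005.1634.

[10] C. Wang, T. Gou, and S. A. Jafar, "Subspace alignment chains and the degrees of freedom of the three-user MIMO interference channel," arXiv:1109.4350.

[11] R. Sun and Z.-Q. Luo, "Interference alignment using finite and dependent channel extensions: the single beam case," arXiv:1307.6125.

[12] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," *IEEE Trans. Inform. Theory*, 2016.

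[13] G. Kempf and L. Ness, "The length of vectors in representation spaces," in *Algebraic Geometry*, Lecture Notes in Math. 732, 1979.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, 1998.

[15] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling," *Geom. Funct. Anal.*, 2018.

[16] L. Trevisan, "Extractors and pseudorandom generators," *J. ACM*, 2001.

[17] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. System Sci.*, 1994.

[18] A. De, C. Portmann, T. Vidick, and R. Renner, "Trevisan's extractor in the presence of quantum side information," *SIAM J. Comput.*, 2012.

[19] J. M. Renes, "Duality of privacy amplification against quantum adversaries and data compression with quantum side information," *Proc. Roy. Soc. A*, 2011.

[20] R. M. Tanner, "A recursive approach to low complexity codes," *IEEE Trans. Inform. Theory*, 1981.

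[21] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inform. Theory*, 1996.

[22] A. Lubotzky and E. Zelmanov, "Dimension expanders," *J. Algebra*, 2008.

[23] A. W. Harrow, "Quantum expanders from any classical Cayley graph expander," *Quantum Inf. Comput.*, 2008.

[24] V. Guruswami and M. Wootters, "Repairing Reed-Solomon codes," arXiv:1509.04764.

[25] H. Liu and H. Wu, "Linear exact repair in MDS array codes: A general lower bound and its attainability," arXiv:2604.04519.

[26] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[27] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Sém. Lothar. Combin.*, 2004.

[28] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, 1970.

[29] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, 2018.

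[30] A. Lubotzky, R. Phillips, and P. Sarnak, "Hecke operators and distributing points on the sphere," parts I and II, *Comm. Pure Appl. Math.*, 1986 and 1987.

[31] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, "Extensions to the method of multiplicities, with applications to Kakeya sets and mergers," *SIAM J. Comput.*, 2013.

[32] J. Backelin and J. Herzog, "On Ulrich-modules over hypersurface rings," in *Commutative Algebra*, MSRI Publ. 15, 1989.
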